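\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sdec}{S_{\mathrm{dec}}}
\newcommand{\Cscan}{C_{\mathrm{scan}}}

\title{A Short Proof of the Decision-Switch Regret Bound\\
for Decentralized Heterogeneous Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a network of heterogeneous bandit agents, local rewards may drift constantly
while the arm with the best network average seldom changes. Peng (2026) showed
that the DRFC algorithm pays an adaptation cost only when that arm changes. We
give a short, self-contained proof of this theorem for the same algorithm. One
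moment computation controls reward noise and random scheduling together. One
inequality, valid for every arm that has not been eliminated, bounds both the
regret and the length of a scan. The resulting bound is explicit and somewhat
stronger: it is uniform in the block size, needs no spacing between switches, and
replaces the per-arm cost $\Gamma/\Delta^2$ by $1/\Delta$, where $\Delta$ and
$\Gamma$ are the smallest and largest gaps of the arm in a regime.
\end{abstract}

\section{Introduction}

Suppose that $N$ agents face the same $K$ arms, each with its own time-varying
mean rewards, and want to play the arm that is best on average over the network.
Decision-Relevant Fresh Comparison (DRFC), due to \citet{peng}, does this by
periodically running an elimination tournament, called a scan, on new samples.
Theorem~1 of that paper bounds the dynamic regret with high probability. The bound
involves the number $\Sdec$ of changes of the best common arm, and not the number
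of local changes.

The original proof, which is the only one we know, uses five lemmas and a
five-term regret decomposition. It treats reward noise by Azuma's inequality and
the random schedule by the Hoeffding--Serfling inequality, then aggregates over
blocks and agents. A third tail bound converts pull counts into regret. Scans that
cross a switch need a further argument, because they may elect a wrong arm. We show
that most of these steps can be dropped.

\paragraph{A two-arm illustration.}
Let the worse of two arms have gap at least $\Delta$, and let $G$ be its
cumulative gap over $m$ pulls. While the arm survives the elimination test,
\[
m\Delta\;\le\;G\;\lesssim\;\sqrt{m\Lambda},
\]
where $\Lambda$ is a logarithmic factor. The outer terms give
$m\lesssim\Lambda/\Delta^2$, which bounds the duration. Substituting back gives
$G\lesssim\Lambda/\Delta$, which bounds the regret. The cost of an individual
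pull, and hence the largest gap, plays no part.

\paragraph{Contributions.}
\textbf{(1) One concentration step.}
An affine majorant of the exponential lets us average out first the noise and then
the schedule by linearity. We need neither an error decomposition nor an inequality
for sampling without replacement (Lemma~\ref{lem:conc}).
\par\noindent
\textbf{(2) One inequality per scan.}
The inequality above gives the regret and the termination of a scan, including the
effect of communication delay (Lemma~\ref{lem:scan}).
\par\noindent
\textbf{(3) No boundary cases.}
In each regime we write off the rounds before its first scan begins. The outcome of
a scan that crosses a switch is then irrelevant, and Peng's theorem follows in a
sharper form (Theorem~\ref{thm:main}).

Sections~\ref{sec:model}--\ref{sec:regret} give the model and the statements.
Supplement~A contains the complete proofs.

\section{Related Work}

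\paragraph{Elimination in non-stationary bandits.}
Successive elimination is due to \citet{evendar}; see \citet[Chapter~1]{slivkins}
for the standard analysis. The closest ancestor of a DRFC scan is the shuffled
round-robin algorithm SER3 of \citet{allesiardo}. It is essentially a scan with one
agent, one pull per arm in each block, and no delay. For a fixed best arm they give
an expected regret bound of order $K/\Delta$ up to logarithms, and they handle
switches by random resets. Bounding the cumulative gap of a retained arm by the
elimination threshold is also central to \citet{sukkpotufe} and \citet{suk}. We take
that idea from this line of work.

\paragraph{Delayed feedback.}
Flooding time acts as a feedback delay. Charging each arm additively for its
outstanding pulls goes back to \citet{joulani}, and \citet{lancewicki} analyze
successive elimination with delays for stationary rewards. Our treatment of delay
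is a simple instance of this accounting.

\paragraph{Concentration without replacement.}
\citet{peng} uses the Hoeffding--Serfling inequality of \citet{bardenet}. Our tools
are older. Inequality~\eqref{eq:phi} is from \citet{hoeffding}, and its iteration
along a martingale is the method of \citet{azuma}. The random partition in
Supplement~A.1 is a version of the averaging device that Hoeffding applies to
$U$-statistics. We claim no novelty for these ingredients, only for the proof
assembled from them.

\section{Problem Formulation}
\label{sec:model}

\paragraph{Rewards and communication.}
The model is that of \citet{peng}. There are $N$ agents, $K\ge2$ arms and $T$
rounds, and $\delta\in(0,1)$ is fixed. In round $t$, agent $i$ plays $A_{i,t}$ and
receives $X_{i,A_{i,t},t}\in[0,1]$.

\begin{assumption}[Oblivious rewards]
\label{ass:rewards}
The means $\mu_{i,a,t}\in[0,1]$ are fixed before play. The learner's random orders
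are drawn independently for each agent and block, and independently of the past.
Given the history before round $t$ and all of the learner's randomization, the $N$
rewards of round $t$ are independent and have means $\mu_{i,A_{i,t},t}$.
\end{assumption}

\begin{assumption}[Flooding]
\label{ass:flood}
With probability at least $1-\delta/3$, every record sent by an agent reaches all
agents within $D=D_G(\delta/3)$ rounds. We call this the flooding event.
\end{assumption}

\paragraph{Regimes and regret.}
Let $\bar\mu_{a,t}=\frac1N\sum_i\mu_{i,a,t}$, and assume that it has a unique
maximizer $a_t^\star$ in each round. The maximal intervals on which this maximizer
is constant are the \emph{regimes} $[\rho_r,\rho_{r+1})$, $r=0,\dots,\Sdec$. Regime
$r$ has length $L_r$ and best arm $a_r^\star$. For $a\ne a_r^\star$, let
$\Delta_a^{(r)}>0$ and $\Gamma_a^{(r)}$ be the minimum and maximum of
$\bar\mu_{a_r^\star,t}-\bar\mu_{a,t}$ over the regime. The regret is
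\[
R_T=\sum_{t=1}^T\sum_{i=1}^N\bigl(\mu_{i,a_t^\star,t}-\mu_{i,A_{i,t},t}\bigr).
\]
The regret of a set of pulls is the corresponding partial sum. Each summand lies in
$[-1,1]$.

\section{Fresh Scans}
\label{sec:scan}

\paragraph{Blocks and tests.}
Fix a block size $h\ge1$, a budget $H$ and a constant $C\ge2$, and put
\[
\Lambda=\log(K^2T^3/\delta),\qquad \eps_n=\sqrt{\Lambda Nhn}.
\]
A \emph{scan} starts with the active set $\A=[K]$ and runs consecutive
\emph{blocks}. A block takes $h|\A|$ rounds, in which each agent plays each active
arm $h$ times in a uniformly random order. Its records are then flooded while
sampling continues. The scan stops when $|\A|=1$ or when $H$ rounds have passed. The
budget or the horizon may cut the last block short. All other blocks are
\emph{full}.

Let $Y_a(n)$ be the total reward that all agents collect from arm $a$ in the first
$n$ blocks. After each block, full or not, the agents take the initial run of full
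blocks whose records are complete. If there are $n$ such blocks, they apply
\emph{test $n$}:
\begin{equation}
\label{eq:test}
\text{remove each $a\in\A$ such that } Y_b(n)-Y_a(n)>C\eps_n
\text{ for some } b\in\A.
\end{equation}
Test $0$ removes nothing. After division by $Nhn$, this is Peng's rule
$\hat G_{b,a}>\beta$ with $\beta=C\sqrt{\Lambda/(Nhn)}$; the value suggested there
is $C=8$.

As in Peng's algorithm, all agents apply the same tests.\footnote{For example, each
test can use exactly the blocks that ended at least $D$ rounds earlier. On the
flooding event, this run coincides with the run in which any late record is
supplied at its deadline. Lemma~\ref{lem:conc} can be applied to the latter run, so
it does not matter what agents do when flooding fails.} We use only one fact about
their timing: on the flooding event, a test covers every block that ended at least
$D$ rounds earlier.

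\paragraph{Concentration.}
Let block $\ell$ have $k_\ell$ active arms and occupy the set of rounds $U_\ell$.
Define
\[
m_a(n)=\sum_{\ell\le n}\frac1{k_\ell}\sum_{t\in U_\ell}N\bar\mu_{a,t},
\]
and define $m_\star(n)$ in the same way with $a_t^\star$ in place of $a$. Let
$Z_a(n)$ be the regret of the pulls of $a$ in the first $n$ blocks.

\begin{lemma}[Concentration]
\label{lem:conc}
With probability at least $1-\delta/2$, for every scan, every $n$ such that its
first $n$ blocks are full, and every arm $a$ active in those blocks,
\[
|Y_a(n)-m_a(n)|\le\eps_n,\qquad Z_a(n)\le m_\star(n)-m_a(n)+2\eps_n .
\]
\end{lemma}

The \emph{good event} is the intersection of this event with the flooding event. Its
probability is at least $1-\delta$.

\paragraph{Scan budget.}
Put $B_a^{(r)}=\lceil16C^2\Lambda/(Nh(\Delta_a^{(r)})^2)\rceil$. We require, for
every regime $r$,
\begin{equation}
\label{eq:budget}
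H\;\ge\;D+\min\Bigl\{\,2h\sum_{a\ne a_r^\star}B_a^{(r)}+(K-2)D,\;\;
Kh\max_{a\ne a_r^\star}B_a^{(r)}\Bigr\}.
\end{equation}
This is weaker than the calibration
$H\ge2h\sum_{a\ne a_r^\star}B_a^{(r)}+(K+1)D$ that \citet{peng} specifies for the
main theorem (Supplement~A there, Step~4 of the active-set scan lemma).

Peng's Corollary~1 abbreviates the calibration to $H\ge\Cscan h\sum_aB_a+D$, where
$B_a$ is computed from a lower bound on the gap and $\Cscan$ is left unspecified.
That form also implies \eqref{eq:budget} if $\Cscan=K$, or if $\Cscan=2$ and all
arms share one gap bound. In general it cannot be read with $\Cscan$ independent of
$K$, since the regret bound would then be false (Supplement~B).

\begin{lemma}[One scan]
\label{lem:scan}
Assume \eqref{eq:budget}. On the good event, every scan that begins in regime $r$
has the following properties.
\begin{enumerate}
\item[(a)] The regret of its rounds inside regime $r$ is at most
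$\sum_{a\ne a_r^\star}\bigl(6C^2\Lambda/\Delta_a^{(r)}+N(2h+D)\bigr)$.
\item[(b)] If it stops inside regime $r$, then it stops with $\A=\{a_r^\star\}$.
\end{enumerate}
\end{lemma}

\section{The Regret of DRFC}
\label{sec:regret}

\paragraph{Algorithm.}
DRFC keeps a candidate $\hat a$, initially arbitrary, and has a monitoring period
$M$. A scan begins in round~$1$. Another begins in each round $t>H$ that is a
multiple of $M$, unless a scan or a synchronization is under way. If a scan stops
with $\A=\{w\}$ and $w\ne\hat a$, the agents adopt $w$ as their candidate during a
synchronization of at most $D$ rounds, in which we allow arbitrary play. All other
rounds are \emph{idle}, and in them every agent plays $\hat a$.

\paragraph{Complexity of a regime.}
Define
\[
\mathcal I_r=\sum_{a\ne a_r^\star}\frac1{\Delta_a^{(r)}},\qquad
\mathcal C_r=\sum_{a\ne a_r^\star}\frac{\Gamma_a^{(r)}}{(\Delta_a^{(r)})^2}.
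\]
The second quantity is Peng's certification complexity. Since
$\Gamma_a^{(r)}\ge\Delta_a^{(r)}$, we have $\mathcal I_r\le\mathcal C_r$.

\begin{theorem}[Dynamic regret of DRFC]
\label{thm:main}
Under Assumptions~\ref{ass:rewards} and~\ref{ass:flood} and the budget
\eqref{eq:budget}, with probability at least $1-\delta$,
\begin{equation}
\label{eq:main}
R_T\le\sum_{r=0}^{\Sdec}\Bigl(1+\frac{L_r}{M}\Bigr)
\Bigl(6C^2\Lambda\,\mathcal I_r+NK(2h+D)\Bigr)+N\Sdec(M+H+D).
\end{equation}
If also $\min_rL_r\ge M$, then on the same event
\begin{equation}
\label{eq:peng}
R_T\le\frac{4NK(h+D)T}{M}
+6C^2\Lambda\sum_{r=0}^{\Sdec}\Bigl(1+\frac{L_r}{M}\Bigr)\mathcal C_r
+N\Sdec(M+H+D).
\end{equation}
\end{theorem}

Theorem~1 of \citet{peng} is \eqref{eq:peng} in $\widetilde O$ notation, under the
stronger hypothesis $\min_rL_r\ge M+2H+D$.

\paragraph{Proof sketch.}
A new scan begins within $M+H+D$ rounds of each switch. From then until the regime
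ends, Lemma~\ref{lem:scan}(b) makes the idle rounds free and
Lemma~\ref{lem:scan}(a) pays for the scans. See Supplement~A.3.

\section{Discussion}

The improvements in \eqref{eq:main} come from steps that were removed. The largest
gap disappears because we never multiply a pull count by it. The spacing condition
disappears because we never need a scan to fit inside a regime. The original proof
treats $h$ as a constant in order to absorb a factor $\sqrt h$ from its separate
tail bound for the regret. Here the regret and the estimates share one tail bound,
and the factor does not arise.

\paragraph{Limitations.}
We keep the original model: bounded rewards, oblivious means, synchronized blocks,
and a budget chosen from lower bounds on the gaps. We do not address the probe
variant, the lower bounds or the drift extension in \citet{peng}.

\section*{Supplementary Material}

Part~A is the whole proof of Theorem~\ref{thm:main} and invokes no result from the
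cited papers. Part~B is an example about the scan budget and is not used in the
proof.

\appendix
\section{Proof Details}

\subsection{Concentration: Proof of Lemma~\ref{lem:conc}}

For $\lambda\in\mathbb R$, the affine function $\phi(x)=1-x+xe^\lambda$ satisfies
\begin{equation}
\label{eq:phi}
e^{\lambda x}\le\phi(x)\le e^{\lambda x+\lambda^2/8}\qquad(0\le x\le1).
\end{equation}
The first inequality is convexity. For the second, view $\log\phi(x)$ as a function
of $\lambda$. It has value $0$ and slope $x$ at the origin, and its second
derivative is $p(1-p)\le1/4$, where $p=xe^\lambda/\phi(x)$.

Fix an arm $a$. Let $V_{i,t}\in[0,1]$ be one of the two arrays
\[
X_{i,a,t}\qquad\text{or}\qquad\tfrac12\bigl(1+\mu_{i,a_t^\star,t}-\mu_{i,a,t}\bigr),
\]
and let $v_{i,t}$ be its mean. The second array is deterministic.

\paragraph{One block.}
Condition on the history before a full block in which $a$ is active. This fixes the
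number $k$ of active arms and the set $U$ of $kh$ rounds. The sets $P_i\subseteq U$
of rounds in which agent $i$ pulls $a$ are independent uniform $h$-subsets. We claim
that
\begin{equation}
\label{eq:block}
\E e^{\lambda\xi}\le e^{Nh\lambda^2/8},\qquad\text{where}\quad
\xi=\sum_i\sum_{t\in P_i}V_{i,t}-\frac1k\sum_i\sum_{t\in U}v_{i,t}.
\end{equation}
Given the orders, integrate out the rewards one round at a time, starting from the
last. Since $\phi$ is affine, Assumption~\ref{ass:rewards} turns each factor
$\phi(V_{i,t})$ into $\phi(v_{i,t})$. Hence
\[
\E\prod_i\prod_{t\in P_i}e^{\lambda V_{i,t}}
\le\E\prod_i\prod_{t\in P_i}\phi(V_{i,t})
=\prod_i\E\prod_{t\in P_i}\phi(v_{i,t}).
\]
To evaluate the $i$th factor, generate $P_i$ as follows. Split $U$ uniformly at
random into $h$ cells of size $k$, and pick one round from each cell, uniformly and
independently. By symmetry this yields a uniform $h$-subset. Let $p_j$ be the average
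of $v_{i,t}$ over cell $j$. Using again that $\phi$ is affine, and then
\eqref{eq:phi},
\[
\E\Bigl[\prod_{t\in P_i}\phi(v_{i,t})\Bigm|\text{cells}\Bigr]
=\prod_{j=1}^h\phi(p_j)
\le\exp\Bigl(\frac\lambda k\sum_{t\in U}v_{i,t}+\frac{h\lambda^2}8\Bigr).
\]
The right side does not depend on the cells. Multiplying over $i$ proves
\eqref{eq:block}.

\paragraph{All blocks.}
Fix $s,n\in[T]$. Let $\xi_\ell$ be the value of $\xi$ for block $\ell$ of the scan
begun in round $s$. Set $\xi_\ell=0$ if that block does not exist, is not full, or
omits $a$. Which case occurs is known before the orders for the block are drawn. So
\eqref{eq:block} applies block by block and gives
$\E\exp(\lambda\sum_{\ell\le n}\xi_\ell)\le\exp(Nhn\lambda^2/8)$. Markov's
inequality with $\lambda=\pm4\eps_n/(Nhn)$ yields
\[
\Prb\Bigl(\Bigl|\sum_{\ell\le n}\xi_\ell\Bigr|>\eps_n\Bigr)\le2e^{-2\Lambda}.
\]
There are $2KT^2$ choices of array, $a$, $s$ and $n$, and
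$4KT^2e^{-2\Lambda}\le\delta/2$. When the first $n$ blocks are full and contain $a$,
the sum equals $Y_a(n)-m_a(n)$ for the first array and
$\frac12\bigl(Z_a(n)-m_\star(n)+m_a(n)\bigr)$ for the second. \qed

\subsection{One Scan: Proof of Lemma~\ref{lem:scan}}

Write $\star=a_r^\star$ and drop the superscript $(r)$. We consider only blocks
begun, and tests applied, inside regime $r$.

\paragraph{Survival.}
Suppose that $\star$ and $a\ne\star$ are active when test $n\ge1$ is applied, and
let $G=m_\star(n)-m_a(n)$. Then $G\ge Nhn\Delta_a=\eps_n^2\Delta_a/\Lambda$. By
Lemma~\ref{lem:conc} and $C\ge2$,
\[
Y_\star(n)-Y_a(n)\ge G-C\eps_n .
\]
Since $G>0$, rule \eqref{eq:test} never removes $\star$. If $a$ also survives, the
left side is at most $C\eps_n$, so
\[
\eps_n^2\Delta_a/\Lambda\;\le\;G\;\le\;2C\eps_n .
\]
Thus $\eps_n\le2C\Lambda/\Delta_a$. Consequently, whenever $a$ survives test $n$,
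\begin{equation}
\label{eq:survive}
n\le\frac{4C^2\Lambda}{Nh\Delta_a^2}<B_a,\qquad
Z_a(n)\le G+2\eps_n\le3C\eps_n\le\frac{6C^2\Lambda}{\Delta_a}.
\end{equation}
These conclusions are trivial for $n=0$.

\paragraph{Part (a).}
Take the last block containing $a\ne\star$. Let $n_a$ be the index of the test that
$a$ survived just before it, with $n_a=0$ if it is the first block. That test did
not cover block $n_a+1$. So the last block either is block $n_a+1$ or is separated
from it by at most $D$ rounds. After block $n_a$, each agent therefore schedules at
most $2h+D$ pulls of $a$. Each costs at most $1$. Adding the bound on $Z_a(n_a)$
from \eqref{eq:survive} and summing over $a$ proves~(a), since pulls of $\star$ cost
nothing.

\paragraph{Part (b).}
Arm $\star$ is never removed. So (b) can fail only if the scan spends all $H$ rounds
inside the regime and some $b\ne\star$ survives every test. Suppose this happens,
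and count the pulls that one agent schedules in blocks of index at most $B_b$. Every
arm, including $\star$ and $b$, gets at most $hB_b$. By the previous paragraph and
$n_a<B_a$, every $a\notin\{\star,b\}$ also gets at most
$hn_a+2h+D\le2hB_a+D$. The total length of these blocks is therefore at most
\[
\min\Bigl\{\,2h\sum_{a\ne\star}B_a+(K-2)D,\;\;KhB_b\Bigr\}\le H-D .
\]
Hence the scan completes $B_b$ blocks at least $D$ rounds before it stops, and its
final test has $n\ge B_b$. By \eqref{eq:survive}, arm $b$ cannot survive that test,
a contradiction. \qed

\subsection{Dynamic Regret: Proof of Theorem~\ref{thm:main}}

Work on the good event. Let $s_r$ be the first round of regime $r$ in which a scan
begins, with $s_r=\rho_{r+1}$ if there is none. Then $s_0=\rho_0=1$. For $r\ge1$,
any scan begun before $\rho_r$ is over, together with its synchronization, by round
$\rho_r+H+D$. If no new scan has begun by then, one begins at the next multiple of
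$M$. Thus $s_r-\rho_r\le M+H+D$, and the intervals $[\rho_r,s_r)$ together cost at
most $N\Sdec(M+H+D)$.

Each round of $[s_r,\rho_{r+1})$ is idle, or belongs to a scan begun in regime $r$,
or belongs to the synchronization after such a scan. In the idle rounds every agent
plays $a_r^\star$, by Lemma~\ref{lem:scan}(b), and incurs no regret. At most
$1+L_r/M$ scans begin in the regime. By Lemma~\ref{lem:scan}(a), each of them,
together with its synchronization, costs at most
\[
6C^2\Lambda\,\mathcal I_r+N(K-1)(2h+D)+ND\;\le\;6C^2\Lambda\,\mathcal I_r+NK(2h+D)
\]
inside the regime. Summing over $r$ proves \eqref{eq:main}. If every $L_r\ge M$,
then $\sum_r(1+L_r/M)\le2T/M$. With $\mathcal I_r\le\mathcal C_r$, this gives
\eqref{eq:peng}. \qed

\section{The Budget Constant Must Depend on $K$}

Fix $\Cscan\ge1$, $C$ and $\delta$, and let $K\ge48\Cscan$ be a multiple of $16$.
Take $h=1$ and a fixed path on $N=\lceil16C^2\Lambda\rceil+K^2$ agents, so that
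records need $D=N-1$ rounds to cross the network. Rewards are deterministic and the
same at all agents. Arms $1$ and $2$ pay $1$ and $1-\Delta$, where
$\Delta=4C\sqrt{\Lambda/(NK)}<1$, and they exchange these values at time $T/2$. All
other arms pay $0$. Then $B_1=B_2=K$ and $B_a=1$ for $a\ge3$, so $H=D+K^2/16$
satisfies $H\ge\Cscan h\sum_aB_a+D$.

A scan can test only blocks completed in its first $H-D=K^2/16<D$ rounds. No arm is
removed during those rounds, so every test has $n\le K/16$. For such $n$,
\[
|Y_1(n)-Y_2(n)|\le Nn\Delta\le C\eps_n .
\]
Arms $1$ and $2$ therefore survive every scan. The candidate never changes, and it
is wrong throughout one of the two regimes.

Now let $M=\lceil\sqrt T\rceil$ and $T\to\infty$. Then $N,D,H=O(\log T)$ and
$\Delta=\Theta(1)$, and both regimes are longer than $M+2H+D$. No pull has negative
regret and scans occupy $o(T)$ rounds, so $R_T=\Omega(T)$. The right side of
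\eqref{eq:peng} is only $\widetilde O(\sqrt T)$. Thus the value $\Cscan=K$ covered
by \eqref{eq:budget} is the best possible up to a constant factor.

\begin{thebibliography}{99}

\bibitem[Allesiardo et~al.(2016)]{allesiardo}
R.~Allesiardo, R.~F\'eraud, and O.-A. Maillard.
Random shuffling and resets for the non-stationary stochastic bandit problem.
arXiv:1609.02139, 2016.

\bibitem[Azuma(1967)]{azuma}
K.~Azuma.
Weighted sums of certain dependent random variables.
\emph{T\^ohoku Mathematical Journal}, 19:357--367, 1967.

\bibitem[Bardenet and Maillard(2015)]{bardenet}
R.~Bardenet and O.-A. Maillard.
Concentration inequalities for sampling without replacement.
\emph{Bernoulli}, 21:1361--1385, 2015.

\bibitem[Even-Dar et~al.(2006)]{evendar}
E.~Even-Dar, S.~Mannor, and Y.~Mansour.
Action elimination and stopping conditions for the multi-armed bandit and
reinforcement learning problems.
\emph{Journal of Machine Learning Research}, 7:1079--1105, 2006.

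\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Joulani et~al.(2013)]{joulani}
P.~Joulani, A.~Gy\"orgy, and C.~Szepesv\'ari.
Online learning under delayed feedback.
In \emph{ICML}, 2013.

\bibitem[Lancewicki et~al.(2021)]{lancewicki}
T.~Lancewicki, S.~Segal, T.~Koren, and Y.~Mansour.
Stochastic multi-armed bandits with unrestricted delay distributions.
In \emph{ICML}, 2021. arXiv:2106.02436.

\bibitem[Peng(2026)]{peng}
Z.~Peng.
Adapting to decision-relevant non-stationarity in decentralized heterogeneous
bandits.
arXiv:2609.16824, 2026.

\bibitem[Slivkins(2019)]{slivkins}
A.~Slivkins.
Introduction to multi-armed bandits.
arXiv:1904.07272, 2019.

\bibitem[Suk(2024)]{suk}
J.~Suk.
Adaptive smooth non-stationary bandits.
arXiv:2407.08654, 2024.

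\bibitem[Suk and Kpotufe(2022)]{sukkpotufe}
J.~Suk and S.~Kpotufe.
Tracking most significant arm switches in bandits.
In \emph{COLT}, 2022. arXiv:2112.13838.

\end{thebibliography}

\end{document}
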